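\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setQ}{\mathcal{Q}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\begin{center}
{\bf\LARGE Exact recalibration of conformal predictors from unlabeled examples under monotone confidence shift\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A conformal predictor loses its coverage guarantee when the distribution changes, and labels from the new distribution are often unavailable. Yilmaz and Heckel proposed to recalibrate by comparing the classifier's confidences on source examples and on unlabeled target examples. Their method sees the target only through the order in which the two lists of confidences interleave. We ask whether this order can replace the target labels altogether. We show that it can if the likelihood ratio is an unknown decreasing function of the confidence. Sort all examples by confidence, read target examples as opening brackets and source examples as closing brackets, and keep the source examples that close a bracket. For all sample sizes, the kept examples are part of an exactly iid labeled target sample, of the same size $m$ as the unlabeled one. With enough source examples, at most one member of that sample is missing on average. This gives coverage between $1-\alpha$ and $1-\alpha+4/m$, without estimated weights or smoothness assumptions. On almost every dataset, no selection rule with the same guarantee keeps more examples. The proof rests on a bijection of the lattice paths below an arbitrary boundary.
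\end{abstract}

\section{Introduction}

Suppose we are given a trained classifier with probability estimates $\pi_1(\vx),\ldots,\pi_L(\vx)$, and we want sets of classes $\setC(\vx)$ that satisfy
\begin{align}
\label{eq:goal}
\PR_{(\vx,y)\sim\setQ}\left[y\in\setC(\vx)\right]\geq 1-\alpha
\end{align}
on a target distribution $\setQ$. Conformal calibration on $m$ labeled target examples achieves~\eqref{eq:goal}, and for continuous scores it overshoots by at most $1/(m+1)$. Often, however, the labeled examples come from a different source distribution $\setP$, and the target examples are unlabeled.

For this setting, Yilmaz and Heckel~\cite{YH22} introduced Quantile Thresholded Confidence (QTC). QTC counts how many source confidences fall below a quantile of the target confidences, and vice versa, and adjusts the calibration level accordingly. It reduces the coverage gap considerably on natural distribution shifts, and one of its variants is asymptotically correct in a model with a spurious feature.

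QTC estimates no density and uses very little information. All it learns about the target is a binary word, which records for each example, in order of confidence, whether it is a source or a target example. From this word it reads off two counts. In this paper we ask how much the whole word is worth. For a nonparametric class of shifts, we find that it is worth almost exactly as much as the $m$ missing labels.

\paragraph{Organization and contributions.}
After some background, we define monotone confidence shifts in Section~\ref{sec:problem}. The class includes the model studied in~\cite{YH22}, as well as simple shifts on which QTC is uninformative. Section~\ref{sec:method} describes a selection rule that we call bracket matching, and Section~\ref{sec:theory} contains the results.

Our main result is that the selected source examples can be completed to an exactly iid target sample of size $m$ (Theorem~\ref{thm:main}). Few examples are needed for the completion (Theorem~\ref{thm:unmatched}). As a consequence, with $n$ source examples, a likelihood ratio bounded by $B$, and a suitable $m$, the coverage lies between $1-\alpha$ and $1-\alpha+7B/(n+1)$ (Theorem~\ref{thm:coverage}). We also show that bracket matching keeps the largest possible number of examples on almost every dataset, and that monotone shifts are precisely the shifts for which it is exact (Theorem~\ref{thm:optimal}). Finally, we treat approximately monotone and log-Lipschitz likelihood ratios. All proofs are in the appendix.

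\paragraph{Related work.}
If the likelihood ratio is known, weighted conformal prediction is valid in finite samples~\cite{TBCR19}, and rejection sampling turns source examples into iid target examples~\cite{PDLB22}. Our method can be viewed as rejection sampling that never evaluates the ratio. If the ratio is unknown and unrestricted, useful finite-sample guarantees are impossible~\cite{QDT23,YKT24}. If it is bounded by a known $B$, calibrating at level $\alpha/B$ is valid, but overcovers by an amount that in general does not vanish.

Estimating the ratio costs a coverage error controlled by the $L^1$ error of the estimate~\cite{LC21}, or by a product of two estimation errors plus a sampling term~\cite{YKT24}. Validity can be restored with confidence intervals for the weights~\cite{PDLB22,Pou26} or by inflating the level~\cite{WG26}, and the estimation error then reappears as overcoverage. For example, the two-sided, calibration-conditional guarantee of Wang and Goel~\cite{WG26} applies to general classes of ratios and uses order $\epsilon^{-4}$ unlabeled examples for accuracy $\epsilon$. For bounded monotone ratios, our bounds contain no estimation error. Order $\epsilon^{-2}$ examples suffice for calibration-conditional accuracy $\epsilon$, and order $\epsilon^{-1}$ for marginal accuracy $\epsilon$, just as with labeled target data.

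Monotone likelihood ratios were proposed as side information for predictive inference by Gui, Barber and Ma~\cite{GBM24}. They estimate the worst-case risk over a set of such ratios, whereas we adapt to the particular target. Gibbs, Cherian and Cand\`es~\cite{GCC25} obtain exact coverage over a finite-dimensional class of shifts with a threshold that depends on the input. Ratios that are functions of the softmax scores are studied in~\cite{ML26}, and other ways to recalibrate without labels in~\cite{KZYT24,SVG26}.

Matching is a classical correction for covariate shift. Its theory mostly provides error bounds and limit theorems~\cite{PTY23,Jin26}, and inexact matching can invalidate inference~\cite{Sav19,GR22}. The closest finite-sample result that we know is due to Hore, Soloff, Barber and Samworth~\cite{HSBS25}, who swap ordered pairs to test conditional independence under stochastic monotonicity.

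The bracket rule itself is old. It appears in the theory of symmetric chains~\cite{GK76}, in directional optimal transport~\cite{NW20}, and as the dynamics of the box-ball system~\cite{TS90,YT02}. In queueing terms, target examples are arrivals, source examples are service opportunities, and kept examples are departures. Burke's theorem~\cite{Bur56} says that the departures of a stationary M/M/1 queue have the law of the arrivals, and it suggested our approach; see~\cite{Eng25} for recent periodic versions. Without a shift and for $m\le n$, Theorem~\ref{thm:main} follows from the invertibility of the periodic box-ball system. What is new, to our knowledge, is an exact statement for every monotone ratio and all fixed sample sizes, together with its optimality.

\section{Background on conformal prediction}

A conformal predictor~\cite{VGS05} starts from sets $\setC(\vx,u,\tau)$ that grow with a threshold $\tau$, where $u$ is an independent uniform variable. We assume that there is a real-valued \emph{score} $\sigma=\sigma(\vx,y,u)$ such that $y\in\setC(\vx,u,\tau)$ if and only if $\sigma\le\tau$. This holds for Thresholded Prediction Sets (TPS)~\cite{SLW19}, where $\sigma=1-\pi_y(\vx)$, and for Adaptive Prediction Sets (APS)~\cite{RSC20}. The target coverage of a threshold is
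\[
\cov(\tau)=\setQ(\sigma\le\tau).
\]
Given $m$ labeled target examples, conformal calibration returns their $k$-th smallest score, where
\begin{align}
\label{eq:k}
k=\lceil(1-\alpha)(m+1)\rceil ,
\end{align}
and returns $+\infty$ if $k=m+1$. For continuous scores, the coverage of this threshold has the $\mathrm{Beta}(k,m+1-k)$ distribution~\cite{Vov12}, read as the constant $1$ if $k=m+1$. This is our benchmark.

The \emph{confidence} of an example is $s=\max_\ell\pi_\ell(\vx)$, and it can be computed without the label. We identify an example with its record $z=(s,\sigma)$ and write $\setP,\setQ$ for the laws of the record. The results also hold for richer records, such as $(\vx,y,u)$, and for any other fixed statistic of $\vx$ in place of the confidence.

We assume that $s$ has no atoms under $\setP$. Otherwise, break ties with independent uniform variables. This orders the examples by their randomized source quantile, which has no atoms, and it preserves the monotonicity defined next.

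\section{Monotone shifts, a failure of QTC, and problem statement}
\label{sec:problem}

\begin{definition}
The shift from $\setP$ to $\setQ$ is \emph{monotone} if $\frac{d\setQ}{d\setP}(z)=w(s)$ for a nonincreasing function $w$.
\end{definition}

The definition makes two assumptions. First, the less confident the classifier is about an example, the more the example is overrepresented in the target. Second, the law of the score given the confidence is unchanged. For TPS with two classes, the second assumption says that the accuracy at each confidence level is unchanged. The function $w$ may be discontinuous and unbounded, and it may vanish. The dependence of the score on the confidence is arbitrary, and the classifier need not be calibrated. A nondecreasing $w$ is handled by reversing the order of the confidences.

\paragraph{The spurious feature model.}
In the model analyzed in~\cite{YH22}, the signed margin of the logistic classifier is, after rescaling, $M=V+\kappa$ with probability $p$ and $M=V-\kappa$ otherwise. Here $V$ is uniform on $[\gamma,c]$ with $\gamma\ge0$, the constant $\kappa>0$ is the relative weight of the spurious feature, and $p$ is the probability that this feature helps. Only $p$ changes between source and target.

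The likelihood ratio of $M$ is $(1-p^\setQ)/(1-p^\setP)$ below $\gamma+\kappa$. It is $1$ on the possibly empty overlap $[\gamma+\kappa,c-\kappa]$, and $p^\setQ/p^\setP$ on the rest of the support. Negative margins satisfy $|M|\le\kappa-\gamma\le\gamma+\kappa$, so the ratio is almost surely a function of $|M|$, and hence of the confidence. It is nonincreasing if $p^\setQ\le p^\setP$ and nondecreasing otherwise. The TPS and APS scores are functions of $M$ and $u$, so our results apply to both, for every $\alpha$.

\paragraph{A monotone shift on which QTC fails.}
Let $F_\setP,F_\setQ$ be the distribution functions of the confidence. With infinite data, QTC calibrates on the source at miscoverage level
\[
\beta=\min\left\{F_\setP(F_\setQ^{-1}(\alpha)),\;1-F_\setQ(F_\setP^{-1}(1-\alpha))\right\},
\]
and its two variants use one of the two terms. Take TPS and a binary classifier that is correct with probability $s$ at confidence $s$. Let $s$ be uniform on $[1/2,1]$ under $\setP$ and on $[1/2,3/4]$ under $\setQ$, and let $\alpha=0.1$. The two terms are $0.05$ and $0$. The source miscoverage of $\tau\in[1/2,1]$ is $(1-\tau)^2$, so each variant chooses $\tau\ge1-\sqrt{0.05}>3/4$ and outputs both classes on every target input. The correct threshold solves $2(1-\tau)^2-1/8=0.1$ and outputs a single class on $34\%$ of the target inputs.

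\paragraph{Problem statement.}
We observe $n\ge1$ iid records from $\setP$ and, independently, the confidences of $m\ge1$ iid records from $\setQ$. A \emph{selection rule} is a possibly randomized function of the data that returns a subset of the source examples. We call it \emph{exact for $\setQ$} if its output can be coupled with an iid sample of size $m$ from $\setQ$ so that the selected records are almost surely among the records of that sample. We seek one rule that is exact for all monotone shifts and selects close to $m$ examples.

\section{Method}
\label{sec:method}

Bracket matching has two steps.

\paragraph{Step 1, selection of source examples:}
Visit the $n+m$ examples from the most to the least confident, with a counter that starts at zero. At a target example, increase the counter by one. At a source example, if the counter is positive, keep the example and decrease the counter by one; otherwise skip the example. Writing $1$ for a target example and $0$ for a source example, a run looks as follows:
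\[
\begin{array}{l|ccccccccc}
\text{word}&0&1&1&0&1&0&0&0&1\\
\text{counter}&0&1&2&1&2&1&0&0&1\\
\text{kept}&&&&\checkmark&&\checkmark&\checkmark&&
\end{array}
\]
Let $b$ be the final value of the counter. It is the number of unmatched target examples, and $m-b$ source examples are kept. Unrolling the recursion shows that $b$ is the largest excess of ones over zeros in a possibly empty suffix of the word:
\begin{align}
\label{eq:b}
b=\max_{v\in\mathbb R}\big(\#\{\text{target examples with }s\le v\}-\#\{\text{source examples with }s\le v\}\big).
\end{align}

\paragraph{Step 2, calibration:}
Append $b$ copies of $+\infty$ to the scores of the kept examples. Return the $k$-th smallest of these $m$ numbers as the threshold $\hat\tau$, with $k$ as in~\eqref{eq:k}.

\medskip
The selection uses neither the labels nor $\alpha$, and its cost is that of sorting. The only choice left to the user is the number $m$ of target examples to include. Validity does not depend on this choice, provided it is made independently of the examples used.

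\section{Theoretical results}
\label{sec:theory}

\subsection{Exactness and coverage}

In the following theorem, the pooled records include the unobserved scores of the target examples.

\begin{theorem}
\label{thm:main}
Let the shift be monotone, and let $n,m\ge1$ be arbitrary. Using additional randomness, the $n+m$ pooled records can be split into two lists whose joint law is exactly $\setQ^{m}\otimes\setP^{n}$, such that the first list contains every kept source example. In particular, bracket matching is exact for $\setQ$.
\end{theorem}

We call the first list the \emph{hidden sample}. Its construction depends on $w$, but we never need to carry it out. We already hold $m-b$ of its members, and Step~2 assumes the worst about the others.

To see why the direction of the matching matters, exchange a target example with the less confident source example to which it is matched. Because $w$ is nonincreasing, the new assignment of records to the two samples is at least as likely as the old one. This does not yet prove the theorem, because different assignments can lead to the same one, and the probabilities have to balance exactly. The proof shows that they can always be balanced by rearranging the unmatched examples alone. It does not use that matched examples have similar scores, and they need not.

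The next result bounds the number of missing members.

\begin{theorem}
\label{thm:unmatched}
Let $w=d\setQ/d\setP$. If $w\le B$ and $\rho=Bm/(n+1)$, then $\PR[b\ge j]\le\rho^j$ for all integers $j\ge1$. Without any bound on $w$,
\begin{align}
\label{eq:general}
\EX[b]\le\EX_\setP\left[(mw-n)_+\right]+1+\sqrt{\pi m/2}.
\end{align}
\end{theorem}

Together, the two theorems give the following guarantee for recalibration.

\begin{theorem}
\label{thm:coverage}
Let the shift be monotone. For all $n$, $m$ and $\alpha\in(0,1)$, the coverage $\cov(\hat\tau)$ stochastically dominates $\mathrm{Beta}(k,m+1-k)$, and therefore $\EX[\cov(\hat\tau)]\ge1-\alpha$. If the score has no atoms under $\setQ$, then also
\begin{align}
\label{eq:upper}
\EX[\cov(\hat\tau)]\le1-\alpha+\frac{1+\EX[b]+\sqrt{2\EX[b]}}{m+1}.
\end{align}
If moreover $w\le B$ and $2Bm\le n+1$, the last term is less than $4/m$. For $m=\lfloor(n+1)/(2B)\rfloor\ge1$,
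\[
1-\alpha\le\EX[\cov(\hat\tau)]\le1-\alpha+\frac{7B}{n+1}.
\]
\end{theorem}

By the first statement, the usual lower bounds on calibration-conditional coverage for $m$ labeled target examples hold with unchanged constants. The bound $B$ matters only for tightness. If no bound is available, any choice with $m\to\infty$ and $m/n\to0$ gives $\EX[b]/m\to0$ by~\eqref{eq:general}. For continuous scores, the coverage then tends to $1-\alpha$ under every monotone shift.

The lower bounds also hold if the confidences have a nonincreasing likelihood ratio and the score, given the confidence, is stochastically smaller under $\setQ$ than under $\setP$. Indeed, replacing this conditional law by that of the source leaves the law of $\hat\tau$ unchanged and can only reduce the coverage.

\subsection{Optimality}

Selecting nothing is exact too, so the quality of an exact rule lies in how many examples it keeps.

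\begin{theorem}
\label{thm:optimal}
Fix the source distribution $\setP$.
\begin{enumerate}
\item[(a)] Fix $n$ and $m$, and let a selection rule be exact for all monotone shifts of $\setP$. Then under each such shift it almost surely selects at most $m-b$ examples. This holds even if the rule knows $\setP$ and sees the full target records.
\item[(b)] A rule that is exact for a single $\setQ$ with likelihood ratio $w$, which it may know, selects at most $\EX_\setP[\min(mw,n)]$ examples on average. This exceeds the average for bracket matching by at most $1+\sqrt{\pi m/2}$.
\item[(c)] If $\setQ\ll\setP$ and bracket matching is exact for $\setQ$ for $m=1$ and all $n$, then the shift is monotone.
\end{enumerate}
\end{theorem}

Part (a) compares the rules on each dataset. It shows that, for the purpose of exact selection, nothing in the data is useful beyond the binary word on which QTC is based.

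\subsection{Beyond monotone shifts}

The coverage is stable under small violations of the model.

\begin{proposition}
\label{prop:robust}
If $\setQ$ is within total variation distance $\delta$ of some monotone shift of $\setP$, then
\[
\EX[\cov(\hat\tau)]\ge1-\alpha-2\delta-\sqrt{2\delta/m}.
\]
\end{proposition}

Exactness also extends to larger classes. Add to the record a cell index $i\in\{1,\ldots,W\}$ that is a fixed function of $\vx$.

\begin{proposition}
\label{prop:cells}
Suppose that $d\setQ/d\setP=w(i,s)$. Suppose also that we know a function $\theta(i,s)\in[\theta_0,1]$, with $\theta_0>0$, such that $w/\theta$ is nonincreasing in $s$ within each cell. Retain each source example independently with probability $\theta$, run Step~1 in each cell, and pool the kept examples. Let $b$ be the total number of unmatched target examples.

This rule is exact for $\setQ$, and Step~2 satisfies the stochastic lower bound of Theorem~\ref{thm:coverage} and, for continuous scores, the upper bound~\eqref{eq:upper}. If $w\le B$ and $\rho=Bm/(\theta_0(n+1))<1$, then $\EX[b]\le W\rho/(1-\rho)$.
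\end{proposition}

With $\theta=1$ and the predicted class as the cell, each predicted class may have its own monotone ratio. As a second example, suppose that $w=w(s)\le B$ and that $\log w$ is $W$-Lipschitz, with no monotonicity. Take the cells $s\in((i-1)/W,i/W]$ and $\theta=e^{Ws-i}$, so that $\theta_0=1/e$. Then $m=\lfloor(n+1)/(2eB)\rfloor$ gives coverage between $1-\alpha$ and $1-\alpha+O(BW/n)$ for continuous scores.

\section{Conclusion}

Under a monotone confidence shift, the order in which source and target confidences interleave identifies most of an exact labeled target sample, provided the source sample is large enough. Bracket matching finds these examples, and no rule that is exact for all monotone shifts finds more.

Our results are theoretical, and we have not evaluated the method on image benchmarks. Whether the law of the score given the confidence is stable cannot be checked without target labels. This assumption fails for a classifier that becomes more overconfident on the target, and Proposition~\ref{prop:robust} bounds the resulting loss. Our optimality statement concerns selection rules. A method that weights all source examples may have a less variable coverage.

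\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $N=n+m$, and sort the pooled records as $z_1,\ldots,z_N$ with $s_1>\cdots>s_N$. Put $w_i=w(s_i)$, so that $w_1\le\cdots\le w_N$ and, almost surely, $0<w_N<\infty$. Let $a\in\{0,1\}^N$ be the word with $a_i=1$ if $z_i$ is a target record. On decreasing sequences and words with $m$ ones, the joint law of $(z,a)$ is
\begin{align}
\label{eq:joint}
n!\,m!\,\prod_{i=1}^Nw_i^{a_i}\;d\setP^N(z),
\end{align}
where $0^0=1$ throughout.

We construct a second word that has the same conditional law as $a$ given $z$, and that has a one at every kept source example. Step~1 writes the law of $a$ as a mixture of uniform laws on the words below a boundary. Step~2 gives a bijection of each such set of words. Step~3 combines the two.

\paragraph{Step 1:}
Define the heights $h_t(a)=a_1+\cdots+a_t$. For a boundary $H\in\{0,1,\ldots,\infty\}^{N-1}$, let
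\[
\setW_H=\left\{a\in\{0,1\}^N: h_N(a)=m,\ h_t(a)\le H_t\text{ for }1\le t<N\right\}.
\]
We make the law of $a$ uniform by conditioning on auxiliary variables, in the manner of~\cite{ES88}.

\begin{lemma}
\label{lem:mixture}
Let $0\le w_1\le\cdots\le w_N$ with $w_N>0$, and let $a$ be a random word with $m$ ones whose law is proportional to $\prod_iw_i^{a_i}$. There is a random boundary $H$ such that, given $H$, the word $a$ is uniform on $\setW_H$.
\end{lemma}

\begin{proof}
Put $r_t=w_t/w_{t+1}\in[0,1]$, with $0/0=0$. Since $w_i=w_N\prod_{t=i}^{N-1}r_t$, we have
\[
\prod_{i=1}^Nw_i^{a_i}=w_N^m\prod_{t=1}^{N-1}r_t^{h_t(a)}.
\]
Draw $G_1,\ldots,G_{N-1}$ independently of each other and of $a$. If $r_t<1$, let $\PR[G_t=g]=(1-r_t)r_t^g$ for $g=0,1,\ldots$, and if $r_t=1$, let $G_t=\infty$. Set $H_t=h_t(a)+G_t$. Then $H_t=\infty$ exactly when $r_t=1$. For such a boundary, the probability of the pair $(a,H)$ is proportional to
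\[
\mathbf 1\{a\in\setW_H\}\prod_{t:r_t<1}r_t^{h_t(a)}(1-r_t)r_t^{H_t-h_t(a)}
=\mathbf 1\{a\in\setW_H\}\prod_{t:r_t<1}(1-r_t)r_t^{H_t}.
\]
This depends on $a$ only through the indicator.
\end{proof}

\paragraph{Step 2:}
Read $1$ as an opening bracket and $0$ as a closing bracket, and match each closing bracket to the latest unmatched opening bracket before it, if there is one. We call the matched positions $(i,j)$ the \emph{pairs} of the word, and the other positions \emph{free}. The counter of Section~\ref{sec:method} is the number of open brackets, so the kept source examples are the paired zeros. We use three standard facts.
\begin{enumerate}
\item[(F1)] Positions $i<j$ form a pair if and only if $i$ opens, $j$ closes, and the letters strictly between them form a well-bracketed word. In particular, this depends only on the letters in $[i,j]$.
\item[(F2)] If $(i,j)$ is a pair, then every position in $[i,j]$ belongs to a pair contained in $[i,j]$.
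\item[(F3)] The free letters, read from left to right, have the form $0\cdots01\cdots1$.
\end{enumerate}
To \emph{lower} a word at $(i,j)$, where $i<j$, means to replace a one at $i$ and a zero at $j$ by a zero at $i$ and a one at $j$. This decreases $h_t$ by one for $i\le t<j$ and leaves the other heights unchanged. Hence lowering preserves membership in $\setW_H$.

\begin{lemma}
\label{lem:bijection}
For every boundary $H$ there is a bijection $\Phi_H\colon\setW_H\to\setW_H$ such that $\Phi_H(a)_i=1-a_i$ at every paired position $i$ of $a$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix $a\in\setW_H$. In this proof, ``free'' always refers to $a$. Call two free positions $i<j$ \emph{neighbors} if no free position lies between them. A \emph{move} takes neighbors that currently carry a zero at $i$ and a one at $j$ and exchanges the two letters, provided that the resulting word lies in $\setW_H$.

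Starting from $a$, perform the leftmost available move until none is available. The process stops because each move increases the sum of the heights. Denote the result by $\tilde a$. It lies in $\setW_H$ and agrees with $a$ at the paired positions of $a$. Now lower $\tilde a$ at every pair of $a$, and call the result $c=\Phi_H(a)$. Then $c\in\setW_H$, and $c$ has the required letters at the paired positions of $a$.

\emph{Injectivity.} Since $\setW_H$ is finite, it remains to recover $a$ from $c$ and $H$. Match the brackets of $c$ with the roles exchanged, so that $0$ opens and $1$ closes, and call the resulting pairs \emph{reverse pairs}. They also satisfy (F1) and (F2). For a reverse pair $(i,j)$, let $c^{[i,j]}$ be the word $c$ with all letters in $[i,j]$ complemented. Call the reverse pair \emph{admissible} if $c^{[i,j]}\in\setW_H$. We claim that
\begin{align}
\label{eq:claim}
\text{the pairs of $a$ are exactly the admissible reverse pairs of $c$.}
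\end{align}

First, let $(i,j)$ be a pair of $a$. By (F2), $c$ is the complement of $a$ on $[i,j]$, so $(i,j)$ is a reverse pair by (F1). The word $c^{[i,j]}$ is obtained from $\tilde a$ by lowering at the pairs of $a$ that are not contained in $[i,j]$. It therefore lies in $\setW_H$, and $(i,j)$ is admissible.

Conversely, suppose that some admissible reverse pair is not a pair of $a$, and choose such a pair $(i,j)$ with $j-i$ minimal. A position belongs to at most one reverse pair, so by the previous paragraph both $i$ and $j$ are free. Hence $\tilde a_i=c_i=0$ and $\tilde a_j=c_j=1$.

Let $(i',j')$ be a reverse pair strictly inside $(i,j)$. The word $c^{[i',j']}$ is obtained from $c^{[i,j]}$ by lowering at the reverse pairs that are contained in $[i,j]$ but not in $[i',j']$. So $(i',j')$ is admissible, and by minimality it is a pair of $a$. By (F2) for reverse pairs, all positions strictly between $i$ and $j$ are therefore paired in $a$. Thus $i$ and $j$ are neighbors.

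Let $a'$ be $\tilde a$ with the letters at $i$ and $j$ exchanged. On $[i,j]$, the word $a'$ agrees with $c^{[i,j]}$. No pair of $a$ straddles the free position $i$, so $h_{i-1}(\tilde a)=h_{i-1}(c)$. It follows that
\[
h_t(a')=\begin{cases}h_t(c^{[i,j]})&\text{if }i\le t<j,\\ h_t(\tilde a)&\text{otherwise.}\end{cases}
\]
Both $c^{[i,j]}$ and $\tilde a$ lie in $\setW_H$, so $a'\in\setW_H$. Hence a move is available at $\tilde a$, which is a contradiction. This proves~\eqref{eq:claim}.

By~\eqref{eq:claim}, $c$ and $H$ determine the pairs of $a$, and with them the letters of $a$ at the paired positions. The number of free ones is $m$ minus the number of pairs, so (F3) determines the remaining letters.
\end{proof}

For $H\equiv\infty$ and $m\le n$, the map $\Phi_H$ is one time step of the periodic box-ball system~\cite{YT02}.

\paragraph{Step 3:}
Condition on $z$. By~\eqref{eq:joint}, Lemma~\ref{lem:mixture} applies to $a$. Draw $H$ as in that lemma, and put $c=\Phi_H(a)$. Given $z$ and $H$, the word $a$ is uniform on $\setW_H$, and by Lemma~\ref{lem:bijection} so is $c$. Therefore $(z,c)$ has the same law as $(z,a)$.

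If we list the records at the ones of $a$ and the records at the zeros of $a$, each in an independent uniformly random order, we obtain two lists with law $\setQ^m\otimes\setP^n$. The same is then true for $c$. Every kept source example is a paired zero of $a$ and hence a one of $c$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:unmatched}}
\label{app:unmatched}

\paragraph{The bounded case.}
Write $(m)_j=m(m-1)\cdots(m-j+1)$. We show that $w\le B$ implies
\begin{align}
\label{eq:tail}
\PR[b\ge j]\le\frac{B^j\,(m)_j}{(n+1)\cdots(n+j)},
\end{align}
which is at most $\rho^j$. Since $b\le m$, we may assume $j\le m$.

The number $b$ counts the free ones of the word. Given a word $a$ with $b\ge j$, change its first $j$ free ones to zeros. This is a descent along the symmetric chain of~\cite{GK76}. The old pairs remain pairs by (F1), and the other letters still read $0\cdots01\cdots1$, so no new pair is created. We recover $a$ by changing the last $j$ free zeros back to ones. The map is therefore an injection into the words with $m-j$ ones. The image $a'$ satisfies $\prod_iw_i^{a_i}\le B^j\prod_iw_i^{a'_i}$. By~\eqref{eq:joint},
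\[
\PR[b\ge j]\le B^j\,n!\,m!\int_{s_1>\cdots>s_N}\ \sum_{a':\,h_N(a')=m-j}\ \prod_iw_i^{a_i'}\,d\setP^N(z)
=\frac{B^j\,n!\,m!}{(n+j)!\,(m-j)!}.
\]
The equality holds because~\eqref{eq:joint}, for the sample sizes $n+j$ and $m-j$, is a probability distribution. This proves~\eqref{eq:tail}. Monotonicity was not used.

\paragraph{The general case.}
Put $B=n/m$ and $\eta=\EX_\setP[\min(w,B)]>0$. Mark each target example independently with probability $\min(w,B)/w$. The number $m'$ of marked examples is $\mathrm{Bin}(m,\eta)$. Given $m'$, they are iid with likelihood ratio $\min(w,B)/\eta\le B/\eta$.

Let $b'$ be the final counter when only the marked target examples are used. By~\eqref{eq:tail} and $\EX[(m')_j]=(m)_j\eta^j$,
\[
\PR[b'\ge j]\le\frac{B^j(m)_j}{(n+1)^j}\le\frac{(m)_j}{m^j}\le e^{-(j-1)^2/(2m)}.
\]
Summing over $j\ge1$ gives $\EX[b']\le1+\sqrt{\pi m/2}$. By~\eqref{eq:b}, $b\le b'+m-m'$. Finally, $\EX[m-m']=m(1-\eta)=\EX_\setP[(mw-n)_+]$, which proves~\eqref{eq:general}.\qed

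\section{Proof of Theorem~\ref{thm:coverage}}
\label{app:coverage}

The number $b$ is not independent of the hidden sample, so we need a bound on order statistics with a dependent index. Let $U_{(1)}\le\cdots\le U_{(m)}$ be the order statistics of $m$ iid uniform variables. Put $U_{(j)}=0$ for $j\le0$ and $U_{(j)}=1$ for $j>m$.

\begin{lemma}
\label{lem:spacings}
Let $1\le k\le m+1$. Let $J$ be a nonnegative integer random variable with finite mean $\mu$, which may depend on the uniform variables in any way. Then both $\EX[U_{(k+J)}-U_{(k)}]$ and $\EX[U_{(k)}-U_{(k-J)}]$ are at most $(\mu+\sqrt{2\mu})/(m+1)$.
\end{lemma}

\begin{proof}
We may assume $\mu>0$. For every $\lambda>1$,
\[
(m+1)(U_{(k+J)}-U_{(k)})\le\lambda J+R,\qquad R=\max_{0\le j\le m+1-k}\left\{(m+1)(U_{(k+j)}-U_{(k)})-\lambda j\right\}.
\]
To bound $\EX[R]$, represent $U_{(i)}=\Gamma_i/\Gamma_{m+1}$, where the $\Gamma_i$ are the partial sums of iid standard exponential variables. Since $\Gamma_{m+1}$ is independent of the vector $U$ of order statistics, $\EX[\Gamma_i\mid U]=(m+1)U_{(i)}$. By Jensen's inequality,
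\[
\EX[R]\le\EX\Big[\sup_{j\ge0}\,(\Gamma_{k+j}-\Gamma_k-\lambda j)\Big]\le\frac1{2(\lambda-1)}.
\]
The last step is Kingman's bound~\cite{Kin62}: a random walk started at zero, with iid increments of mean $-d<0$ and variance $v$, has expected supremum at most $v/(2d)$. Choosing $\lambda=1+1/\sqrt{2\mu}$ gives the first bound. The second follows in the same way from the spacings below $U_{(k)}$.
\end{proof}

Let $\sigma_{(1)}\le\cdots\le\sigma_{(m)}$ be the scores of the hidden sample, and put $\sigma_{(j)}=\infty$ for $j>m$. The list in Step~2 of the method arises from these scores by replacing $b$ of them with $+\infty$. Hence
\[
\sigma_{(k)}\le\hat\tau\le\sigma_{(k+b)}.
\]
On an enlarged probability space, the hidden scores are the images of iid uniform variables under the target quantile function. So $\cov(\sigma_{(j)})\ge U_{(j)}$, with equality if the score has no atoms. It follows that $\cov(\hat\tau)\ge U_{(k)}$, which has the $\mathrm{Beta}(k,m+1-k)$ distribution and mean $k/(m+1)\ge1-\alpha$.

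Without atoms we also have $\cov(\hat\tau)\le U_{(k+b)}$. Lemma~\ref{lem:spacings} and $k<(1-\alpha)(m+1)+1$ then give~\eqref{eq:upper}. If $w\le B$ and $2Bm\le n+1$, then Theorem~\ref{thm:unmatched} gives $\EX[b]\le\sum_{j\ge1}2^{-j}=1$. The last term of~\eqref{eq:upper} is thus at most $(2+\sqrt2)/(m+1)$. For $m=\lfloor(n+1)/(2B)\rfloor$ we have $m+1>(n+1)/(2B)$, and the final claim follows from $2(2+\sqrt2)<7$.\qed

\section{Proof of Theorem~\ref{thm:optimal}}

\paragraph{Part (a).}
Fix $v$ with $p=\setP(s\le v)>0$. Let $A_v$ be the number of target examples with $s>v$, and let $K_v$ be the number of selected source examples with $s>v$. We first show that $K_v\le A_v$ almost surely.

For $\epsilon\in(0,1]$, consider the monotone shift $\setQ_\epsilon$ with likelihood ratio
\[
w_\epsilon(s)=\frac{\mathbf 1\{s\le v\}+\epsilon\,\mathbf 1\{s>v\}}{p+\epsilon(1-p)}.
\]
Write $\PR_\epsilon$ for the corresponding law of the data and of the rule's randomness. Note that $\setQ_1=\setP$ and $\setQ_\epsilon(s>v)\le\epsilon/p$. On the event $A_v=j$, the density of $\PR_\epsilon$ with respect to $\PR_1$ is at least $\epsilon^j$. Exactness for $\setQ_\epsilon$ implies that $K_v$ is stochastically dominated by $\mathrm{Bin}(m,\setQ_\epsilon(s>v))$ under $\PR_\epsilon$. Therefore, for $0\le j\le m$,
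\[
\epsilon^j\,\PR_1[A_v=j<K_v]\le\PR_\epsilon[K_v\ge j+1]\le\binom m{j+1}\Big(\frac\epsilon p\Big)^{j+1}.
\]
Dividing by $\epsilon^j$ and letting $\epsilon\to0$ shows that $\PR_1[A_v<K_v]=0$.

By absolute continuity, the same holds under every monotone shift, simultaneously for all rational $v$ with $\setP(s\le v)>0$. For each such $v$, the number of selected examples is thus at most
\[
m-\#\{\text{target examples with }s\le v\}+\#\{\text{source examples with }s\le v\}.
\]
If $b\ge1$, the maximum in~\eqref{eq:b} is attained on an interval $[v_0,v_1)$, where $v_0$ is an observed confidence. Almost surely $\setP(s\le v_0)>0$, so a rational $v$ in this interval gives the bound $m-b$. If $b=0$, the bound $m$ follows directly from exactness.

\paragraph{Part (b).}
Let $\nu(E)$ be the expected number of selected records in a set $E$. The selected records are source records, so $\nu\le n\setP$. Exactness gives $\nu\le m\setQ$. Hence $d\nu/d\setP\le\min(mw,n)$, which is the first claim. The second follows from $\EX_\setP[\min(mw,n)]=m-\EX_\setP[(mw-n)_+]$ and~\eqref{eq:general}.

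\paragraph{Part (c).}
Let $g=d\setQ/d\setP$. The variable $t=1-F_\setP(s)$ is uniform under $\setP$. Let $\bar g(t)=\EX_\setP[g\mid t]$, which is its density under $\setQ$. For $m=1$, a source example at $t$ is kept if and only if the target example lies at some $r<t$ and no other source example lies in $(r,t)$. With respect to $\setP$, the kept record therefore has the subprobability density
\[
f_n(t)=\int_0^t\bar g(r)\,n(1-t+r)^{n-1}\,dr .
\]
This is the convolution of $\bar g$ with the density of $\xi_n\sim\mathrm{Beta}(1,n)$, so $f_n\to\bar g$ in $L^1[0,1]$.

Exactness gives $f_n(t)\le g(z)$ for $\setP$-almost every $z$ and all $n$. Thus $\bar g(t)\le g(z)$ almost surely. Both sides have mean one, so $g(z)=\bar g(t)$ almost surely.

Now let $\varphi\ge0$ be smooth with compact support in $(0,1)$, and extend it by zero. Since $n\EX[\xi_n]\to1$ and $n\EX[\xi_n^2]\to0$, Taylor's formula gives
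\[
0\le n\int_0^1\varphi\,(\bar g-f_n)\,dt=\int_0^1\bar g(r)\,n\big(\varphi(r)-\EX[\varphi(r+\xi_n)]\big)\,dr\;\longrightarrow\;-\int_0^1\bar g\,\varphi'\,dr .
\]
The distributional derivative of $\bar g$ is therefore nonnegative, so $\bar g$ agrees almost everywhere with a nondecreasing function of $t$. Hence $g$ is almost surely a nonincreasing function of $s$.\qed

\section{Proofs of Propositions~\ref{prop:robust} and~\ref{prop:cells}}

\paragraph{Proposition~\ref{prop:robust}.}
Inserting one target example into the word removes no example from the kept set and adds at most one. To see this, compare the two runs. After the insertion, their counters differ by one until the first source example, if any, at which the smaller counter is zero. Only the run with the larger counter keeps that example, and afterwards the runs agree.

Let $\setQ_0$ be a monotone shift within distance $\delta$ of $\setQ$. Independently of the source sample, couple the target sample with an iid sample from $\setQ_0$ so that the number $J$ of indices at which they differ has mean at most $m\delta$. Compare both runs with the run that uses only the common target examples. By the observation above, at most $J$ examples are kept in the actual run but not in the run for $\setQ_0$.

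Let $\sigma_{(j)}$ and $U_{(j)}$ be defined as in Appendix~\ref{app:coverage} for the hidden sample of the run for $\setQ_0$. If $\hat\tau$ is finite, at least $k$ kept scores are at most $\hat\tau$, and at least $k-J$ of them belong to this hidden sample. So $\hat\tau\ge\sigma_{(k-J)}$ whenever $J<k$, and in all cases
\[
\cov(\hat\tau)\ge\setQ_0(\sigma\le\hat\tau)-\delta\ge U_{(k-J)}-\delta .
\]
By Lemma~\ref{lem:spacings}, the mean of the right-hand side is at least
\[
\frac{k-m\delta-\sqrt{2m\delta}}{m+1}-\delta\ge1-\alpha-2\delta-\sqrt{2\delta/m},
\]
as claimed.\qed

\paragraph{Proposition~\ref{prop:cells}.}
Let $\bar\theta=\EX_\setP[\theta]$. The number $n'$ of retained source examples is $\mathrm{Bin}(n,\bar\theta)$. Given $n'$, they are iid from $\setP'=\theta\setP/\bar\theta$, and $d\setQ/d\setP'=\bar\theta w/\theta$.

Condition on $n'$, on the pooled retained and target records, and on the number of target examples in each cell. By~\eqref{eq:joint} for $\setP'$, the words of the cells are independent, and each cell that contains a target example satisfies the assumptions of Lemma~\ref{lem:mixture}. Apply Lemmas~\ref{lem:mixture} and~\ref{lem:bijection} independently in these cells, and leave the other cells unchanged. This preserves the conditional law of the whole word, so Step~3 of Appendix~\ref{app:main} gives exactness. The stochastic lower bound and~\eqref{eq:upper} were derived from exactness alone, so they hold as well.

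For the bound on $\EX[b]$, let $b_i$ be the final counter in cell $i$. Apply the injection of Appendix~\ref{app:unmatched} to the word of that cell, leaving the other cells unchanged. Since $d\setQ/d\setP'\le\bar\theta B/\theta_0$, this gives
\[
\PR[b_i\ge j\mid n']\le\frac{(\bar\theta Bm/\theta_0)^j}{(n'+1)\cdots(n'+j)} .
\]
Moreover,
\[
\EX\left[\frac{\bar\theta^j}{(n'+1)\cdots(n'+j)}\right]
=\frac1{(n+1)\cdots(n+j)}\sum_{l=0}^n\binom{n+j}{l+j}\bar\theta^{\,l+j}(1-\bar\theta)^{n-l}\le\frac1{(n+1)^j}.
\]
Hence $\PR[b_i\ge j]\le\rho^j$. Summing over $j\ge1$ and over the $W$ cells gives $\EX[b]\le W\rho/(1-\rho)$.\qed

\end{document}
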